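\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title[Undamped Newton method at a data-independent rate]{Global Convergence of the Undamped Newton Method at a Data-Independent Rate and its Application to Dirichlet Maximum Likelihood Estimation}
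\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Newton's method, without line search or regularization, for the difference between a separable convex function and a sum of convex functions of nonnegative affine forms. Such objectives arise in Dirichlet estimation and in matrix scaling, and are usually handled by Majorization-Minimization (MM) with separable majorants. Under structural assumptions satisfied in both cases, we prove that the Newton iterates increase componentwise to the solution from any point with nonpositive gradient and positive definite Hessian. If this point is within a factor $R$ of the solution, relative accuracy $\varepsilon$ is reached in $O(1+\ln R)+\log_2\log_2(1/\varepsilon)$ iterations. The bound involves neither the dimension nor a condition number.

For the Dirichlet likelihood, we show that Newton's method is itself a variable metric MM algorithm, and that it always converges from the initialization proposed by Ronning in 1989. After an elementary initialization, the number of Newton iterations is bounded independently of the data and of the dimension. No MM algorithm with separable majorants has this property when started within a fixed factor of the solution.

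\medskip
\noindent\textbf{Keywords.} Newton's method, Majorization-Minimization, variable metric, Dirichlet distribution, matrix scaling, global complexity.
\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with the minimization problem
\begin{equation}\label{eq:problem}
\underset{\bs{x}\in(0,+\infty)^d}{\mathrm{minimize}}\quad
f(\bs{x})=\sum_{i=1}^d\varphi_i(x_i)-\sum_{j\in J}\varphi_j\big(o_j+(\bs{B}\bs{x})_j\big),
\end{equation}
where the functions $\varphi_i$ and $\varphi_j$ are convex, and the matrix $\bs{B}$ and the offsets $o_j$ are nonnegative. The main example is the negative log-likelihood of a Dirichlet distribution, which equals $\sum_i\ln\Gamma(x_i)-\ln\Gamma(\sum_ix_i)$ up to an affine term. With logarithms in place of $\ln\Gamma$, one obtains matrix scaling \cite{sinkhorn} and the inversion of logit choice probabilities \cite{blp}.

Linearizing the second sum in \eqref{eq:problem} produces a separable majorant of $f$. The resulting \emph{Majorization-Minimization} (MM) method is a Bregman gradient method in the sense of \cite{bbt}, and it includes the iterations of Minka \cite{minka} and Sinkhorn. Martin, Pesquet, Steidl, and Ben Ayed \cite{martin} proposed to accelerate such methods by letting the Bregman function depend on the iterate. They proved subsequential convergence of this \emph{Variable Bregman Majorization-Minimization} (VBMM) algorithm, and derived closed-form updates for the Dirichlet problem. Convergence of the whole sequence was later obtained under the Kurdyka--{\L}ojasiewicz property \cite{adly,mukkamala}. These works leave open how much can be gained by varying the metric. In particular, they do not say whether closed-form MM steps can solve the Dirichlet problem at a speed that does not depend on the data.

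The other classical approach is Newton's method,
\begin{equation}\label{eq:newton}
(\forall\ell\in\N)\quad \bs{x}^{(\ell+1)}=\bs{x}^{(\ell)}-\nabla^2f(\bs{x}^{(\ell)})^{-1}\nabla f(\bs{x}^{(\ell)}).
\end{equation}
For the Dirichlet likelihood, one step costs $O(d)$ operations, and the method has long been in use \cite{ronning,narayanan,minka,blei}. Its iterates may however leave the positive orthant, which has motivated a search for good starting points \cite{ronning,wicker}. Ronning \cite{ronning} gave a starting point together with a guarantee for the first step; see also the account in \cite{sklar}. To our knowledge, no global convergence proof is available for the undamped iteration.

General results on Newton's method do not settle the question. The monotone Newton theorem \cite[Section~13.3]{ortega} requires the components of $\nabla f$ to be all convex or all concave, and so do its quantitative versions for polynomial systems \cite{esy}. For the Dirichlet likelihood, these components are neither convex nor concave. Self-concordance \cite{nn} leads to damped steps, whose number is bounded in terms of the initial gap in function values. The methods of \cite{cohen,allenzhu,karimireddy} avoid the usual condition number through damping or trust regions, and come with linear rates.

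In this paper, we prove that no safeguard is needed when \eqref{eq:newton} is started from a point with nonpositive gradient and positive definite Hessian. Under the assumptions of Section~\ref{sec:problem}, the iterates increase to the solution $\widehat{\bs{x}}$, and the relative error $\eta_\ell=\max_i|1-x_i^{(\ell)}/\widehat{x}_i|$ satisfies
\begin{equation}\label{eq:recursion}
(\forall\ell\ge1)\quad \eta_{\ell+1}\le\frac{(K+1)\,\eta_\ell^2}{1+K\eta_\ell}.
\end{equation}
For Dirichlet estimation and for matrix scaling, $K$ is an absolute constant, although the Hessian at the solution can be arbitrarily ill-conditioned and, in the second case, $f$ is not convex. Like the classical monotone theorem, the proof rests on a comparison principle for M-matrices. The new ingredient is to apply it to the multipliers of the affine forms. Each Newton step then leaves a gap in a Jensen inequality, and this gap absorbs the error terms of the next step.

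Section~\ref{sec:problem} states the assumptions and gives a dual description of the Newton step. Section~\ref{sec:convergence} contains the proof of \eqref{eq:recursion}. Section~\ref{sec:dirichlet} treats the Dirichlet distribution. There, we identify Newton's method with an MM algorithm, construct an initialization for which the iteration count is universal, and prove lower bounds for separable majorants.

Inequalities between vectors are understood componentwise. We write $\bs{W}\succ0$ when $\bs{W}$ is positive definite, and $u_+=\max\{u,0\}$.

\section{Problem and algorithm}\label{sec:problem}

Let $I=\{1,\dots,d\}$, let $J$ be a finite set disjoint from $\{0\}\cup I$, and let $\D=(0,+\infty)^d$. Let $\bs{B}\in[0,+\infty)^{J\times I}$ have no zero row, and let $\bs{o}\in[0,+\infty)^J$. We attach to every $\bs{x}\in\R^d$ the additional coordinates
\begin{equation}\label{eq:extension}
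(\forall j\in J)\quad x_j\coloneqq o_j+\sum_{i\in I}B_{ji}x_i,
\end{equation}
and we set $\bs{x}_J=(x_j)_{j\in J}$. The letter $n$ denotes an index in $I\cup J$. With this notation,
\[
f(\bs{x})=\sum_{i\in I}\varphi_i(x_i)-\sum_{j\in J}\varphi_j(x_j),
\qquad
\partial_if(\bs{x})=\varphi_i'(x_i)-\sum_{j\in J}B_{ji}\varphi_j'(x_j).
\]

\begin{assumption}\label{as:functions}
There exists $\gamma\ge1$ such that the following hold.
\begin{enumerate}
\item Each $\varphi_n$ is of class $C^3$ on $(0,+\infty)$, its second derivative is positive and convex, and
\[
(\forall t>0)\quad e_n(t)\coloneqq-\frac{t\,\varphi_n'''(t)}{\varphi_n''(t)}\in[1,2].
\]
\item\label{as:order} Whenever $0<B_{ji}t\le t'$ with $B_{ji}>0$,
\[
(\forall s\in[1,4])\quad 0\le e_i(st)-e_j(st')\le\gamma\big(e_i(t)-e_j(t')\big).
\]
\end{enumerate}
\end{assumption}

The function $e_n$ measures how fast the curvature of $\varphi_n$ decays. It equals $1$ for the Boltzmann--Shannon entropy and $2$ for the Burg entropy. The second assumption involves the separable MM update.

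\begin{assumption}\label{as:map}~
\begin{enumerate}
\item For every $i\in I$ and $\bs{X}\in(0,+\infty)^J$, the equation $\varphi_i'(t)=\sum_jB_{ji}\varphi_j'(X_j)$ has a solution $t=T_i(\bs{X})>0$, and the function $T_i$ is concave.
\item\label{as:solution} There exists $\widehat{\bs{x}}\in\D$ such that $\nabla f(\widehat{\bs{x}})=\bs{0}$ and $\nabla^2f(\widehat{\bs{x}})\succ0$.
\end{enumerate}
\end{assumption}

The map $\bs{T}=(T_i)_{i\in I}$ is differentiable and non-decreasing, and the separable MM algorithm iterates $\bs{x}\mapsto\bs{T}(\bs{x}_J)$. We have
\begin{equation}\label{eq:subsolution}
\nabla f(\bs{x})\le\bs{0}\iff\bs{x}\le\bs{T}(\bs{x}_J),
\end{equation}
and likewise with both inequalities reversed. Since $T_i$ is positive and concave,
\begin{equation}\label{eq:subhom}
\langle\nabla T_i(\bs{X}),\bs{X}\rangle\le T_i(\bs{X})
\qquad\text{and}\qquad
(\forall t\in(0,1])\quad T_i(t\bs{X})\ge tT_i(\bs{X}).
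\end{equation}
As $(t\widehat{\bs{x}})_J\ge t\,\widehat{\bs{x}}_J$ for $t\le1$, it follows that
\begin{equation}\label{eq:ray}
(\forall t\in(0,1])\quad\nabla f(t\widehat{\bs{x}})\le\bs{0}.
\end{equation}

\begin{example}\label{ex:log}
Let $\varphi_n=-c_n\ln$ with $c_n>0$, so that
\[
f(\bs{x})=\sum_{j\in J}c_j\ln\big(o_j+(\bs{B}\bs{x})_j\big)-\sum_{i\in I}c_i\ln x_i .
\]
Suppose that $\bs{o}>\bs{0}$, that $\bs{B}$ has no zero column, and that $f$ has a stationary point $\widehat{\bs{x}}$. This point is a global minimizer, because $f$ is convex in $(\ln x_i)_{i\in I}$. Here $e_n\equiv2$, so Assumption~\ref{as:functions} holds with $\gamma=1$. The function $T_i(\bs{X})=c_i/\sum_j(B_{ji}c_j/X_j)$ is a multiple of a weighted harmonic mean, hence concave. Moreover, $\nabla^2f(\bs{x})\bs{x}>-\nabla f(\bs{x})$ on $\D$. By Lemma~\ref{le:Mmatrix} below, $\nabla^2f(\bs{x})\succ0$ whenever $\nabla f(\bs{x})\le\bs{0}$. Thus Assumption~\ref{as:map} holds.
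\end{example}

The method under study is Algorithm~\ref{algo:newton}. That it is well defined will be part of the conclusion.

\medskip
\begin{algorithm}[H]
\textbf{Input:} $\bs{x}^{(0)}\in\D$ such that $\nabla f(\bs{x}^{(0)})\le\bs{0}$ and $\nabla^2f(\bs{x}^{(0)})\succ0$

\For{$\ell=0,1,\dots$}{
$\bs{x}^{(\ell+1)}=\bs{x}^{(\ell)}-\nabla^2f(\bs{x}^{(\ell)})^{-1}\nabla f(\bs{x}^{(\ell)})$
}
\caption{Undamped Newton method\label{algo:newton}}
\end{algorithm}
\medskip

We use the following standard characterization of M-matrices.

\begin{lemma}[{\cite[Chapter~6, Theorem~2.3]{berman}}]\label{le:Mmatrix}
Let $\bs{W}$ be a symmetric matrix with nonpositive off-diagonal entries. The following are equivalent: $\bs{W}\succ0$; $\bs{W}$ has an inverse with nonnegative entries; $\bs{W}\bs{u}>\bs{0}$ for some $\bs{u}\ge\bs{0}$.
\end{lemma}

For $\bs{x}\in\D$, define the increasing affine functions
\[
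N_{\bs{x},n}(\mu)\coloneqq x_n+\frac{\mu-\varphi_n'(x_n)}{\varphi_n''(x_n)}.
\]
Thus $N_{\bs{x},n}(\mu)$ is the scalar Newton iterate for the equation $\varphi_n'(t)=\mu$, computed from $x_n$. Define the affine map $\Phi_{\bs{x}}\colon\R^J\to\R^J$ by
\[
\Phi_{\bs{x}}(\bs{\mu})_j\coloneqq N_{\bs{x},j}(\mu_j)-o_j-\sum_{i\in I}B_{ji}N_{\bs{x},i}\big((\bs{B}^\top\bs{\mu})_i\big).
\]
Its linear part is $\bs{W}_{\bs{x}}=\bs{V}_J-\bs{B}\bs{V}_I\bs{B}^\top$, where $\bs{V}_I$ and $\bs{V}_J$ are the diagonal matrices with entries $1/\varphi_n''(x_n)$.

\begin{lemma}\label{le:dual}
Let $\bs{x}\in\D$. Then $\nabla^2f(\bs{x})\succ0$ if and only if $\bs{W}_{\bs{x}}\succ0$. In that case, let $\bs{x}^+$ be the Newton iterate computed from $\bs{x}$, and define the \emph{multipliers} of this step by
\[
\lambda_n\coloneqq\varphi_n'(x_n)+\varphi_n''(x_n)(x_n^+-x_n).
\]
Then $x_n^+=N_{\bs{x},n}(\lambda_n)$, $\bs{\lambda}_I=\bs{B}^\top\bs{\lambda}_J$, and, for every $\bs{\mu}\in\R^J$,
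\begin{equation}\label{eq:comparison}
\Phi_{\bs{x}}(\bs{\mu})\le\bs{0}\ \Rightarrow\ \bs{\mu}\le\bs{\lambda}_J,
\qquad
\Phi_{\bs{x}}(\bs{\mu})\ge\bs{0}\ \Rightarrow\ \bs{\mu}\ge\bs{\lambda}_J.
\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla^2f(\bs{x})=\bs{V}_I^{-1}-\bs{B}^\top\bs{V}_J^{-1}\bs{B}$. Each of the two matrices is therefore positive definite exactly when the spectral norm of $\bs{V}_J^{-1/2}\bs{B}\bs{V}_I^{1/2}$ is less than $1$. Newton's equation reads $\bs{\lambda}_I=\bs{B}^\top\bs{\lambda}_J$, and \eqref{eq:extension} for $\bs{x}^+$ then gives $\Phi_{\bs{x}}(\bs{\lambda}_J)=\bs{0}$. Hence $\bs{\mu}-\bs{\lambda}_J=\bs{W}_{\bs{x}}^{-1}\Phi_{\bs{x}}(\bs{\mu})$, and Lemma~\ref{le:Mmatrix} yields \eqref{eq:comparison}.
\end{proof}

\section{Convergence analysis}\label{sec:convergence}

Assumptions~\ref{as:functions} and~\ref{as:map} are in force throughout this section, whose main result is Theorem~\ref{th:main}. We first show that the iterates increase and stay below $\widehat{\bs{x}}$. We then bound the progress of each step from below.

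Given a base point $\bs{b}\in\D$, we introduce the rescaled functions
\begin{gather*}
q_n(t)\coloneqq\frac{\varphi_n''(tb_n)}{\varphi_n''(b_n)}=\exp\Big(-\int_1^te_n(ub_n)\frac{du}{u}\Big),
\qquad Q_n(t)\coloneqq\int_1^tq_n(u)\,du,\\
\Omega_n(t)\coloneqq Q_n(t)+(1-t)q_n(t)=-\int_t^1(1-u)q_n'(u)\,du .
\end{gather*}
The function $q_n$ is convex and $Q_n$ is concave. From $-q_n'(t)=e_n(tb_n)q_n(t)/t$ and $1\le e_n\le2$, we get
\begin{align}
(\forall t\ge1)\quad& t^{-2}\le q_n(t)\le1,\qquad -2\le q_n'(t)\le0,\label{eq:right}\\
(\forall t\in(0,1])\quad& 1\le-q_n'(t)\le2t^{-3},\qquad \tfrac12(1-t)^2\le\Omega_n(t)\le(1/t-1)^2.\label{eq:left}
\end{align}
Since $\Omega_n'(t)=(1-t)q_n'(t)$, with $-q_n'$ non-increasing and at least $1$ on $(0,1]$, the function $\Omega_n$ is $1$-strongly convex on $(0,1]$.

For a fixed $j\in J$, we consider the average
\[
\E_j\xi_i\coloneqq\frac{1}{b_j}\Big(o_j\xi_0+\sum_{i\in I}B_{ji}b_i\xi_i\Big).
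\]
The index $0$ represents the offset. We treat it as a coordinate equal to $1$ in every vector, and we set $(q_0,Q_0,\Omega_0)=(q_j,Q_j,\Omega_j)$. Then $\E_j(x_i/b_i)=x_j/b_j$ for every $\bs{x}$. Once $j$ is fixed, $i$ ranges over $0$ and the indices with $B_{ji}>0$. For these, Assumption~\ref{as:functions}\ref{as:order} gives $q_i\le q_j$ on $[1,+\infty)$, while $q_i\ge q_j$ and $-q_i'\ge-q_j'$ on $(0,1]$. Consequently,
\begin{equation}\label{eq:ordering}
Q_i\le Q_j\ \text{ on }(0,+\infty),\qquad\Omega_i\ge\Omega_j\ \text{ on }(0,1].
\end{equation}

\begin{lemma}\label{le:upper}
Let $\bs{b},\bs{w}\in\D$ and $\bs{\nu}=(\varphi_j'(w_j))_{j\in J}$. Then
\begin{equation}\label{eq:upper}
(\forall j\in J)\quad\Phi_{\bs{b}}(\bs{\nu})_j\ge\sum_{i\in I}B_{ji}\frac{\partial_if(\bs{w})}{\varphi_i''(b_i)}.
\end{equation}
If $\nabla^2f(\bs{b})\succ0$ and $\nabla f(\bs{w})\ge\bs{0}$, the Newton step from $\bs{b}$ satisfies $\bs{b}^+\le\bs{w}$, and its multipliers satisfy $\lambda_n\le\varphi_n'(w_n)$ for every $n$.
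\end{lemma}

\begin{proof}
We have $N_{\bs{b},n}(\varphi_n'(w_n))=b_n(1+Q_n(w_n/b_n))$ and $(\bs{B}^\top\bs{\nu})_i=\varphi_i'(w_i)-\partial_if(\bs{w})$. The difference between the two sides of \eqref{eq:upper} is thus
\[
b_j\big(Q_j(w_j/b_j)-\E_jQ_i(w_i/b_i)\big),
\]
which is nonnegative by \eqref{eq:ordering} and Jensen's inequality. Under the additional hypotheses, \eqref{eq:comparison} gives $\bs{\lambda}_J\le\bs{\nu}$, whence $\lambda_i\le(\bs{B}^\top\bs{\nu})_i\le\varphi_i'(w_i)$. Finally, $b_i^+\le b_i(1+Q_i(w_i/b_i))\le w_i$, because $Q_i(t)\le t-1$.
\end{proof}

\begin{lemma}\label{le:gap}
Let $\bs{a}\in\D$ with $\nabla^2f(\bs{a})\succ0$. Suppose that the Newton iterate $\bs{b}=\bs{a}^+$ satisfies $\bs{b}\ge\bs{a}$, and let $\bs{\lambda}$ be the multipliers of this step. With base point $\bs{b}$, set $p_n=a_n/b_n$ and $\omega_n=\Omega_n(p_n)\ge0$. Then
\[
N_{\bs{b},n}(\lambda_n)=b_n(1+\omega_n)\qquad\text{and}\qquad\Phi_{\bs{b}}(\bs{\lambda}_J)_j=-b_jG_j,
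\]
where, with $g_i\coloneqq\Omega_i(p_i)-\Omega_j(p_i)\ge0$,
\begin{equation}\label{eq:gap}
G_j\coloneqq\E_j\omega_i-\omega_j\ \ge\ \E_jg_i+\tfrac12\E_j(p_i-p_j)^2\ \ge\ 0.
\end{equation}
\end{lemma}

\begin{proof}
Substituting $\lambda_n=\varphi_n'(a_n)+\varphi_n''(a_n)(b_n-a_n)$ gives
\[
N_{\bs{b},n}(\lambda_n)=b_n\big(1+Q_n(p_n)+(1-p_n)q_n(p_n)\big)=b_n(1+\omega_n).
\]
The second identity follows from $\bs{\lambda}_I=\bs{B}^\top\bs{\lambda}_J$ and $\omega_0=0$. Inequality \eqref{eq:gap} follows from \eqref{eq:ordering}, the strong convexity of $\Omega_j$, and $\E_jp_i=p_j$.
\end{proof}

\begin{proposition}\label{pr:monotone}
Algorithm~\ref{algo:newton} is well defined and
\[
(\forall\ell\in\N)\quad\nabla^2f(\bs{x}^{(\ell)})\succ0,\qquad\bs{x}^{(\ell)}\le\bs{x}^{(\ell+1)}\le\widehat{\bs{x}}.
\]
\end{proposition}

\begin{proof}
The upper bound follows from the positive definiteness and Lemma~\ref{le:upper} with $\bs{w}=\widehat{\bs{x}}$. We prove the other two claims by induction. For $\ell=0$, they follow from the choice of $\bs{x}^{(0)}$ and from Lemma~\ref{le:Mmatrix} applied to $\nabla^2f(\bs{x}^{(0)})$.

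Suppose that they hold at $\ell$. Let $\bs{a}=\bs{x}^{(\ell)}$ and $\bs{b}=\bs{x}^{(\ell+1)}$, and let $\bs{\lambda}$ be the multipliers of this step. By Assumption~\ref{as:map}\ref{as:solution} and the inverse function theorem, there exists $\bs{w}\in\D$ with $\nabla f(\bs{w})>\bs{0}$. Let $\bs{\nu}=(\varphi_j'(w_j))_{j\in J}$. Lemma~\ref{le:upper} applied at $\bs{a}$ gives $\bs{\nu}-\bs{\lambda}_J\ge\bs{0}$. Since $\bs{B}$ has no zero row, \eqref{eq:upper} and Lemma~\ref{le:gap} give
\[
\bs{W}_{\bs{b}}(\bs{\nu}-\bs{\lambda}_J)=\Phi_{\bs{b}}(\bs{\nu})-\Phi_{\bs{b}}(\bs{\lambda}_J)>\bs{0}.
\]
Hence $\nabla^2f(\bs{b})\succ0$ by Lemmas~\ref{le:Mmatrix} and~\ref{le:dual}. Let $\bs{\lambda}^+$ be the multipliers of the step from $\bs{b}$. As $\Phi_{\bs{b}}(\bs{\lambda}_J)\le\bs{0}$, we have $\bs{\lambda}^+\ge\bs{\lambda}$ by \eqref{eq:comparison}. Therefore $b_i^+\ge N_{\bs{b},i}(\lambda_i)\ge b_i$.
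\end{proof}

The next lemma is the core of the analysis. It says that a Newton step almost reaches every nearby point at which the gradient is nonpositive.

\begin{lemma}\label{le:key}
There exists $C_0\ge8$, depending only on $\gamma$, with the following property. Let $\ell\ge1$ and $\tau\in(0,1/C_0]$. If $\bs{y}\in\D$ satisfies $\nabla f(\bs{y})\le\bs{0}$ and $\bs{y}\le(1+\tau)\bs{x}^{(\ell)}$, then
\[
\bs{x}^{(\ell+1)}\ge\bs{x}^{(\ell)}+(1-C_0\tau)\big(\bs{y}-\bs{x}^{(\ell)}\big)_+.
\]
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{le:gap} with $\bs{a}=\bs{x}^{(\ell-1)}$ and $\bs{b}=\bs{x}^{(\ell)}$. We assume that $\tau\le1/8$, so that $q_n\ge1-2\tau\ge3/4$ on $[1,1+\tau]$. The letter $C$ denotes positive constants depending only on $\gamma$.

Since $\omega_n\ge0$, and by Lemma~\ref{le:upper}, $\varphi_n'(b_n)\le\lambda_n\le\varphi_n'(\widehat{x}_n)$. There is thus $r_n\ge1$ such that $\widetilde{x}_n\coloneqq r_nb_n$ satisfies $\varphi_n'(\widetilde{x}_n)=\lambda_n$, that is, $Q_n(r_n)=\omega_n$. The numbers $\widetilde{x}_n$ need not satisfy \eqref{eq:extension}. Let $s_n=y_n/b_n\le1+\tau$. For a parameter $\kappa\in[0,1]$ to be chosen later, set
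\[
\chi(u)=\kappa u_++u_+^2,\qquad u_n=\frac{s_n}{r_n}-1,\qquad S_n=r_n\chi(u_n),\qquad
\mu_n=\lambda_n+\widetilde{x}_n\varphi_n''(\widetilde{x}_n)\chi(u_n).
\]
For the offset index, $p_0=r_0=s_0=1$ and $\omega_0=S_0=0$. We have
\begin{equation}\label{eq:candidate}
N_{\bs{b},n}(\mu_n)=b_n\big(1+\omega_n+q_n(r_n)S_n\big).
\end{equation}
Our aim is to prove that $\Phi_{\bs{b}}(\bs{\mu}_J)\le\bs{0}$ for some $\kappa$ close to $1$.

\smallskip
\noindent\textbf{\emph{Step 1: an inequality between multipliers.}}
The identity $\bs{\lambda}_I=\bs{B}^\top\bs{\lambda}_J$ means that $\widetilde{x}_i=T_i(\widetilde{\bs{x}}_J)$. Set
\[
\pi_{ij}\coloneqq\frac{\widetilde{x}_j\,\partial_jT_i(\widetilde{\bs{x}}_J)}{\widetilde{x}_i}
=B_{ji}\frac{\widetilde{x}_j\varphi_j''(\widetilde{x}_j)}{\widetilde{x}_i\varphi_i''(\widetilde{x}_i)}\ge0.
\]
By \eqref{eq:subhom}, $\sum_j\pi_{ij}\le1$. Since $y_i\le T_i(\bs{y}_J)$ and $T_i$ is concave, $u_i\le\sum_j\pi_{ij}u_j$. The function $\chi$ is convex, non-decreasing, and vanishes at $0$, so $\chi(u_i)\le\sum_j\pi_{ij}\chi(u_j)$. Equivalently,
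\begin{equation}\label{eq:dualsub}
\bs{\mu}_I\le\bs{B}^\top\bs{\mu}_J.
\end{equation}
In view of \eqref{eq:candidate} and \eqref{eq:dualsub}, it now suffices to show that
\begin{equation}\label{eq:target}
(\forall j\in J)\quad\E_j\big[q_i(r_i)S_i\big]-q_j(r_j)S_j\ge-G_j.
\end{equation}
This is clear when $S_j=0$. We therefore fix $j$ such that $r_j<s_j\le1+\tau$, and write $\E=\E_j$ and $G=G_j$. Let $\bar r_i=\min\{r_i,1+\tau\}$. If $\bar r_i\ne r_i$ then $S_i=0$, so $q_i(r_i)S_i=q_i(\bar r_i)S_i$ in all cases.

\smallskip
\noindent\textbf{\emph{Step 2: control of the fluctuations by $G$.}}
Set $X_i=\bar r_i-r_j$ and $Y_i=q_i(\bar r_i)-q_j(r_j)$. We claim that
\begin{equation}\label{eq:moments}
\E(X_i^2+Y_i^2)\le C\tau G,\qquad q_j(r_j)\,\E X_i\le(1+C\tau)G,\qquad\E Y_i\ge-CG.
\end{equation}
Let $\Delta_i=\max_{t\in[1,2]}(e_i(tb_i)-e_j(tb_j))\in[0,1]$, with $\Delta_0=0$. By Assumption~\ref{as:functions}\ref{as:order}, the difference $e_i(tb_i)-e_j(tb_j)$ is at least $\Delta_i/\gamma$ for $t\in[1/2,1]$. On this interval $q_i\ge q_j\ge1$, hence $q_j'-q_i'\ge\Delta_i/\gamma$. Using \eqref{eq:left}, we obtain
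\[
g_i\ge\frac{\Delta_i}{\gamma}\int_{\max\{p_i,1/2\}}^1(1-t)\,dt\ge\frac{\Delta_i}{8\gamma}\min\{\omega_i,1\}.
\]
On the other hand, $\frac34(\bar r_i-1)\le Q_i(\bar r_i)\le\min\{\omega_i,\tau\}$. For $t\in[1,\bar r_i]$, we have $q_i(t)/q_j(t)\ge t^{-\Delta_i}\ge1-\Delta_i(t-1)$. Therefore
\begin{equation}\label{eq:qdiff}
(\forall t\in[1,\bar r_i])\quad0\le q_j(t)-q_i(t)\le\Delta_i(\bar r_i-1)\le\min\{\tau,Cg_i\},
\end{equation}
and, by integration,
\begin{equation}\label{eq:Qdiff}
Q_j(\bar r_i)\le Q_i(\bar r_i)+C\tau g_i\le\omega_i+C\tau g_i.
\end{equation}

Let $\Theta\colon[0,+\infty)\to[1,1+\tau]$ be the inverse of $Q_j$ on $[0,Q_j(1+\tau)]$, extended by the value $1+\tau$. It is non-decreasing, $\frac43$-Lipschitz, and constant on $[\tau,+\infty)$. We have $\Theta(\omega_i)\le\bar r_i$: this is trivial if $\bar r_i=1+\tau$, and otherwise follows from $\omega_i=Q_i(r_i)\le Q_j(r_i)$. By \eqref{eq:Qdiff}, $\bar r_i\le\Theta(\omega_i+C\tau g_i)$. Since $\omega_i=\Omega_j(p_i)+g_i$, we deduce that
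\[
0\le\bar r_i-\Theta(\Omega_j(p_i))\le\min\{\tau,Cg_i\}.
\]
By \eqref{eq:left}, the function $\Theta\circ\Omega_j$ is constant on $(0,1-\sqrt{2\tau}]$, and $|\Omega_j'|\le16\sqrt{2\tau}$ on $[1-\sqrt{2\tau},1]\subset[1/2,1]$. Hence $\Theta\circ\Omega_j$ is $C\sqrt\tau$-Lipschitz on $(0,1]$. As $r_j=\Theta(\Omega_j(p_j))$, we get
\[
X_i^2\le C\tau\big(g_i+(p_i-p_j)^2\big).
\]
Moreover, $|Y_i|\le\min\{\tau,Cg_i\}+2|X_i|$ by \eqref{eq:qdiff} and \eqref{eq:right}. Together with \eqref{eq:gap}, this proves the first inequality in \eqref{eq:moments}.

Next, \eqref{eq:Qdiff} and Taylor's formula for $Q_j$ at $r_j$ give
\[
\omega_i+C\tau g_i\ge Q_j(\bar r_i)\ge\omega_j+q_j(r_j)X_i-X_i^2.
\]
Averaging yields the second inequality. Finally, \eqref{eq:qdiff} and the convexity of $q_j$ give $Y_i\ge-Cg_i+q_j'(r_j)X_i$. Since $-2\le q_j'(r_j)\le0$ and $\E X_i\le CG$, the third inequality follows.

\smallskip
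\noindent\textbf{\emph{Step 3: proof of \eqref{eq:target}.}}
Let $u=u_j\in(0,\tau]$, $D_i=(s_i-\bar r_i)_+\in[0,\tau]$, and $Z_i=D_i-u\bar r_i$, so that $|Z_i|\le2\tau$. We have $S_i=\kappa D_i+D_i^2/\bar r_i$ and $S_j=(\kappa u+u^2)r_j\le2\tau$. Thus
\begin{equation}\label{eq:Sdiff}
S_i-S_j=(\kappa+2u)Z_i+(\kappa u+u^2)X_i+\frac{Z_i^2}{\bar r_i}.
\end{equation}
Since $D_i\ge s_i-\bar r_i$ and $\E s_i=s_j=(1+u)r_j$, we have $\E Z_i\ge-(1+u)\E X_i$. It follows that
\[
\E S_i-S_j\ge-(\kappa+2u+u^2)\,\E X_i+\tfrac89\E Z_i^2,
\]
and then, by \eqref{eq:moments},
\[
q_j(r_j)(\E S_i-S_j)\ge-(\kappa+C\tau)G+\tfrac23\E Z_i^2.
\]
From \eqref{eq:Sdiff} we also get $|S_i-S_j|\le2|Z_i|+|X_i|$, whence
\[
\E\big[Y_i(S_i-S_j)\big]\ge-\tfrac12\E Z_i^2-3\,\E(X_i^2+Y_i^2)\ge-\tfrac12\E Z_i^2-C\tau G.
\]
Lastly, $S_j\E Y_i\ge-C\tau G$. Adding these three bounds gives
\begin{align*}
\E\big[q_i(\bar r_i)S_i\big]-q_j(r_j)S_j
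&=q_j(r_j)(\E S_i-S_j)+\E\big[Y_i(S_i-S_j)\big]+S_j\E Y_i\\
&\ge-(\kappa+C_1\tau)G,
\end{align*}
where $C_1\ge6$ depends only on $\gamma$, and in particular not on $\kappa$. Set $C_0=C_1+2$. For $\tau\le1/C_0$, the choice $\kappa=1-C_1\tau$ is admissible and yields \eqref{eq:target}.

\smallskip
\noindent\textbf{\emph{Step 4: conclusion.}}
We have shown that $\Phi_{\bs{b}}(\bs{\mu}_J)\le\bs{0}$. By \eqref{eq:comparison} and \eqref{eq:dualsub}, the multipliers of the step from $\bs{b}$ are at least $\bs{\mu}$. For every $i\in I$, with $\bar r_i=\min\{r_i,1+\tau\}$, \eqref{eq:candidate} then gives
\begin{align*}
\frac{b_i^+}{b_i}-1\ge Q_i(\bar r_i)+q_i(\bar r_i)S_i
&\ge(1-2\tau)\big(\bar r_i-1+\kappa(s_i-\bar r_i)_+\big)\\
&\ge(1-C_0\tau)(s_i-1)_+.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:functions} and~\ref{as:map} hold, and let $(\bs{x}^{(\ell)})_{\ell\in\N}$ be generated by Algorithm~\ref{algo:newton}. Set
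\[
\eta_\ell=\max_{i\in I}\Big|1-\frac{x_i^{(\ell)}}{\widehat{x}_i}\Big|,\qquad R=\max_{i\in I}\frac{\widehat{x}_i}{x_i^{(0)}}.
\]
There exists a constant $K$, depending only on $\gamma$, such that:
\begin{enumerate}
\item the sequence $(\bs{x}^{(\ell)})_{\ell\in\N}$ is componentwise non-decreasing and converges to $\widehat{\bs{x}}$;
\item the recursion \eqref{eq:recursion} holds;
\item for every $\varepsilon\in(0,1/2]$, we have $\eta_\ell\le\varepsilon$ as soon as
\[
\ell\ge2+3(K+1)\ln R+\log_2\log_2(1/\varepsilon).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:monotone}, the sequence $(\eta_\ell)_{\ell\in\N}$ is non-increasing in $[0,1)$, and $1-\eta_0=1/R$. Let $\ell\ge1$ with $\eta\coloneqq\eta_\ell>0$, and set
\[
\tau=\frac{\eta}{1+2C_0\eta},\qquad\bs{y}=(1+\tau)(1-\eta)\widehat{\bs{x}}.
\]
Since $\tau\le\eta$, \eqref{eq:ray} gives $\nabla f(\bs{y})\le\bs{0}$. Moreover, $\bs{x}^{(\ell)}\ge(1-\eta)\widehat{\bs{x}}$, so Lemma~\ref{le:key} applies and yields
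\[
\bs{x}^{(\ell+1)}\ge C_0\tau\,\bs{x}^{(\ell)}+(1-C_0\tau)\bs{y}\ge(1-\eta)\big(1+\tau(1-C_0\tau)\big)\widehat{\bs{x}}.
\]
As $C_0\tau\le1/2$, we have $\tau(1-C_0\tau)\ge\tau/(1+2C_0\tau)=\eta/(1+4C_0\eta)$. With $K=4C_0$, this reads
\begin{equation}\label{eq:growth}
1-\eta_{\ell+1}\ge(1-\eta_\ell)\Big(1+\frac{\eta_\ell}{1+K\eta_\ell}\Big),
\end{equation}
which is equivalent to \eqref{eq:recursion}.

While $\eta_\ell>1/(2K+2)$, the last factor in \eqref{eq:growth} is at least $1+1/(3K+2)\ge e^{1/(3K+3)}$. Hence $(K+1)\eta_{\ell_0}\le1/2$ for some $\ell_0\in[1,1+3(K+1)\ln R]$. By \eqref{eq:recursion}, $(K+1)\eta_{\ell+1}\le((K+1)\eta_\ell)^2$, so that $\eta_{\ell_0+p}\le2^{-2^p}$ for every $p\in\N$. This proves (iii), and (i) follows.
\end{proof}

\begin{remark}
The form of the bound cannot be improved. For $d=1$, $J=\varnothing$, and $f(x)=x-\ln x$, one has $\eta_{\ell+1}=\eta_\ell^2$, and about $\log_2R+\log_2\log_2(1/\varepsilon)$ iterations are needed. On the other hand, the value of $K$ produced by the proof is large, and we have not tried to optimize it.
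\end{remark}

\begin{corollary}\label{co:log}
In Example~\ref{ex:log}, let $\sigma=\min_{j\in J}o_j/\widehat{x}_j$. Started from $\bs{x}^{(0)}=\bs{T}(\bs{o})$, Newton's method reaches relative accuracy $\varepsilon\in(0,1/2]$ in $O(1+\ln(1/\sigma))+\log_2\log_2(1/\varepsilon)$ iterations, with an absolute implied constant.
\end{corollary}

\begin{proof}
Since $\bs{x}^{(0)}_J\ge\bs{o}$, \eqref{eq:subsolution} gives $\nabla f(\bs{x}^{(0)})\le\bs{0}$, and hence $\nabla^2f(\bs{x}^{(0)})\succ0$. In addition, $\bs{T}(\bs{o})\ge\bs{T}(\sigma\widehat{\bs{x}}_J)=\sigma\widehat{\bs{x}}$, so $R\le1/\sigma$.
\end{proof}

\begin{remark}
In a logit model, $\sigma$ is the smallest probability of the outside option. Corollary~\ref{co:log} also covers the scaling of a positive matrix with columns $0,\dots,d$ to positive marginals of total mass $1$. Take for $\bs{o}$ a column with the largest marginal $c_0$, and for $\bs{B}$ the remaining columns. A stationary point exists by \cite{sinkhorn}, and it satisfies $\sum_jc_jo_j/\widehat{x}_j=c_0\ge1/(d+1)$. If the entries of the matrix are within a factor $\varrho$ of each other, then the ratios $o_j/\widehat{x}_j$ are within a factor $\varrho^2$ of each other. Hence $1/\sigma\le(d+1)\varrho^2$.
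\end{remark}

\section{Application to Dirichlet maximum likelihood estimation}\label{sec:dirichlet}

We now turn to the problem that motivated \cite{martin}. After checking our assumptions, we show that Newton's method is an MM algorithm for this problem. We then discuss its initialization and compare it with separable MM schemes.

\subsection{The likelihood function}

Let $d\ge2$, and let $\bs{z}_1,\dots,\bs{z}_M$ be points of the open unit simplex of $\R^d$, not all equal. Set
\[
\tilde z_i=\Big(\prod_{m=1}^Mz_{m,i}\Big)^{1/M},\qquad L_i=-\ln\tilde z_i,\qquad L=\max_iL_i,\qquad\delta=1-\sum_{i=1}^d\tilde z_i.
\]
The inequality of arithmetic and geometric means gives $\delta>0$, and we have $\delta\le1-e^{-L}\le L$. For $\bs{\alpha}\in\D$, write $\bar\alpha=\sum_i\alpha_i$. Up to an additive constant, the negative log-likelihood divided by $M$ is
\begin{equation}\label{eq:dirichlet}
f(\bs{\alpha})=\sum_{i=1}^d\big(\ln\Gamma(\alpha_i)+L_i\alpha_i\big)-\ln\Gamma(\bar\alpha).
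\end{equation}
This is \eqref{eq:problem} with a single index $j$, $\bs{B}=(1,\dots,1)$, and $\bs{o}=0$. Let $\psi=(\ln\Gamma)'$, which is an increasing bijection from $(0,+\infty)$ onto $\R$. Then every $e_n$ equals $e(t)=-t\psi''(t)/\psi'(t)$, and
\[
(\forall A>0)\quad T_i(A)=\psi^{-1}\big(\psi(A)-L_i\big).
\]
The map $\bs{\alpha}\mapsto\bs{T}(\bar\alpha)$ is Minka's update \cite{minka}.

\subsection{Verification of the assumptions}

Let $k(u)=u/(1-e^{-u})=\frac u2+\frac u2\coth\frac u2$ for $u>0$. This function is convex and log-concave, and $1+u/2\le k(u)\le1+u$. Recall that
\begin{equation}\label{eq:laplace}
t\psi'(t)=t\int_0^{+\infty}e^{-tu}k(u)\,du=\int_0^{+\infty}e^{-s}k(s/t)\,ds.
\end{equation}
By Jensen's inequality and the bounds on $k$,
\begin{equation}\label{eq:trigamma}
1\le k(1/t)\le t\psi'(t)\le1+1/t\le k(2/t).
\end{equation}
Items (i) and (iii) of the next lemma are known \cite{alzer,alzerwells}. We include short proofs.

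\begin{lemma}\label{le:polygamma}~
\begin{enumerate}
\item For every $t>0$, $1<e(t)<2$ and $e'(t)<0$.
\item The ratio of $-te'(t)$ to $t^2/(1+t)^3$ is bounded above and below by positive constants on $(0,+\infty)$.
\item The function $v=1/\psi'$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\theta(u)=uk'(u)/k(u)=1-u/(e^u-1)$ is increasing, with values in $(0,1)$. Let $s$ be a random variable with density proportional to $e^{-s}k(s/t)$. Differentiating the logarithm of \eqref{eq:laplace} twice with respect to $\ln t$ gives
\[
e(t)=1+\E\,\theta(s/t),\qquad-te'(t)=\E\big[(s/t)\theta'(s/t)\big]+\operatorname{Var}\theta(s/t)>0.
\]

(ii) From $t^2\psi'(t)=1+t^2\psi'(t+1)$, we get $-te'(t)\sim2\pi^2t^2/3$ as $t\to0$. As $t\to+\infty$, the standard expansions of the polygamma functions give $e(t)=1+1/(2t)+O(t^{-2})$ and $t^2\psi'''(t)/\psi'(t)=2+2/t+O(t^{-2})$. Hence
\[
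-te'(t)=t^2\psi'''(t)/\psi'(t)-e(t)-e(t)^2\sim1/(2t).
\]
We conclude by (i) and continuity.

(iii) The sign of $v''(t)$ is that of
\[
2\psi''(t)^2-\psi'(t)\psi'''(t)=2\int_0^{+\infty}e^{-2tc}\int_{-c}^{c}(c^2-3w^2)\,k(c+w)k(c-w)\,dw\,dc.
\]
The function $c^2-3w^2$ has zero mean on $[-c,c]$ and decreases with $|w|$. By log-concavity, $k(c+w)k(c-w)$ also decreases with $|w|$. The inner integral is thus nonnegative by Chebyshev's inequality.
\end{proof}

We shall also use the elementary approximation
\[
\widetilde T_i(A)\coloneqq\frac{1}{\ln\big(1+(e^{1/A}-1)/\tilde z_i\big)},
\]
which is inspired by Batir's lower bound $1/\ln(1+e^{-y})$ for $\psi^{-1}(y)$ \cite{batir}.

\begin{lemma}\label{le:surrogate}
For every $i\in I$ and $A>0$,
\[
\frac{A}{1+L_iA}\le\widetilde T_i(A)\le\tilde z_iA+\frac12,\qquad
\widetilde T_i(A)\le T_i(A)\le2\widetilde T_i(A/2)\le\tilde z_iA+1.
\]
\end{lemma}

\begin{proof}
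The first inequality follows from $1+(e^{1/A}-1)e^{L_i}\le e^{1/A+L_i}$. The second follows from $e^{1/A}-1\ge1/A$ and $\ln(1+1/t)\ge1/(t+1/2)$. Since $-\ln(e^{1/t}-1)$ is a primitive of $k(1/t)/t$, we have
\[
L_i=\int_{\widetilde T_i(A)}^{A}\frac{k(1/t)}{t}\,dt=\int_{T_i(A)}^{A}\psi'(t)\,dt=\int_{2\widetilde T_i(A/2)}^{A}\frac{k(2/t)}{t}\,dt.
\]
By \eqref{eq:trigamma}, the three integrands are in increasing order, and so are the three lower limits.
\end{proof}

Strict convexity of $f$ and existence of its minimizer are known \cite{ronning,martin}. They are recovered in the following proof.

\begin{proposition}\label{pr:check}
The function \eqref{eq:dirichlet} satisfies Assumptions~\ref{as:functions} and~\ref{as:map} with an absolute constant $\gamma$, and $\nabla^2f\succ0$ on $\D$. Its minimizer $\widehat{\bs{\alpha}}$ satisfies $\sum_i\widehat\alpha_i\le d/\delta$.
\end{proposition}

\begin{proof}
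The function $\psi'$ is positive and convex. Let $\xi(t)=-te'(t)$. By Lemma~\ref{le:polygamma}(ii), there is an absolute constant $\gamma$ such that $\xi(su)\le\gamma\xi(u)$ for all $u>0$ and $s\in[1,4]$. For $t\le t'$, this gives
\[
0\le e(st)-e(st')=\int_t^{t'}\xi(su)\frac{du}{u}\le\gamma\big(e(t)-e(t')\big).
\]
Assumption~\ref{as:functions} follows. Next, $T_i(A)<A$ and $T_i'(A)=v(T_i(A))/v(A)$, so that
\[
T_i''(A)=T_i'(A)\,\frac{v'(T_i(A))-v'(A)}{v(A)}\le0
\]
by Lemma~\ref{le:polygamma}(iii). Since $e>1$, the function $v(t)/t$ is increasing. Hence $\bs{W}_{\bs{\alpha}}=v(\bar\alpha)-\sum_iv(\alpha_i)>0$, and $\nabla^2f(\bs{\alpha})\succ0$ by Lemma~\ref{le:dual}. Finally, Lemma~\ref{le:surrogate} shows that $\sum_iT_i(A)-A$ is nonnegative at $A=1/L$ and nonpositive at $A=d/\delta$. It vanishes at some intermediate point $\widehat A$, and $\widehat{\bs{\alpha}}=\bs{T}(\widehat A)$ is stationary.
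\end{proof}

\subsection{Existence of quadratic majorants}

Since $f$ tends to $+\infty$ at the boundary of $\D$, it has no quadratic majorant on $\D$. This is the obstacle that Bregman majorants are meant to overcome. By Proposition~\ref{pr:monotone}, however, the majorization is only needed above the current iterate, and there the Taylor polynomial suffices.

\begin{proposition}\label{pr:majorant}
Let $\bs{\beta}\in\D$. For every $\bs{\alpha}\ge\bs{\beta}$,
\[
f(\bs{\alpha})\le\mathcal{Q}_{\bs{\beta}}(\bs{\alpha})\coloneqq f(\bs{\beta})+\langle\nabla f(\bs{\beta}),\bs{\alpha}-\bs{\beta}\rangle+\tfrac12\langle\bs{\alpha}-\bs{\beta},\nabla^2f(\bs{\beta})(\bs{\alpha}-\bs{\beta})\rangle.
\]
\end{proposition}

\begin{proof}
It suffices to show that the third derivative of $f$ at any $\bs{x}\in\D$, in any direction $\bs{h}\ge\bs{0}$, is nonpositive. The function $\phi(t)=-t^2\psi''(t)=e(t)\,t\psi'(t)$ is positive and decreasing by Lemma~\ref{le:polygamma}(i). Therefore, by Jensen's inequality,
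\[
-\sum_i\psi''(x_i)h_i^3\ge\phi(\bar x)\sum_ix_i\Big(\frac{h_i}{x_i}\Big)^3\ge\phi(\bar x)\,\bar x\Big(\frac{\bar h}{\bar x}\Big)^3=-\psi''(\bar x)\bar h^3.\qedhere
\]
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{algo:dirichlet} first locates the solution within a factor $4$, using only exponentials, logarithms, and square roots. It then runs the classical Newton iteration, written out with the rank-one structure of the Hessian. Each pass through either loop costs $O(d)$ arithmetic operations and function evaluations.

\medskip
\begin{algorithm}[H]
Initialize $A^-=1/L$ and $A^+=d/(2\delta)$.

\While{$A^+>2A^-$}{
$A=\sqrt{A^-A^+}$\\
Set $A^-=A$ if $\sum_i\widetilde T_i(A)\ge A$, and $A^+=A$ otherwise.
}
$\bs{\alpha}^{(0)}=\big(\widetilde T_i(A^-)\big)_{1\le i\le d}$

\For{$\ell=0,1,\dots$}{
$\rho_i=\psi(\bar\alpha^{(\ell)})-\psi(\alpha_i^{(\ell)})-L_i$ and $v_i=1/\psi'(\alpha_i^{(\ell)})$ for every $i$\\
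$u=\big(\sum_iv_i\rho_i\big)\big/\big(1/\psi'(\bar\alpha^{(\ell)})-\sum_iv_i\big)$\\
$\alpha_i^{(\ell+1)}=\alpha_i^{(\ell)}+v_i(\rho_i+u)$ for every $i$
}
\caption{Newton's method for Dirichlet estimation\label{algo:dirichlet}}
\end{algorithm}
\medskip

\begin{theorem}\label{th:dirichlet}
Let $f$ be given by \eqref{eq:dirichlet}.
\begin{enumerate}
\item For every $\bs{\alpha}^{(0)}\in\D$ with $\nabla f(\bs{\alpha}^{(0)})\le\bs{0}$, the conclusions of Theorem~\ref{th:main} hold with an absolute constant $K$. Moreover, $\bs{\alpha}^{(\ell+1)}$ minimizes the majorant $\max\{f,\mathcal{Q}_{\bs{\alpha}^{(\ell)}}\}$ over $\D$, and the sequence $(f(\bs{\alpha}^{(\ell)}))_{\ell\in\N}$ is non-increasing.
\item Ronning's starting point $\bs{\alpha}^{(0)}=(\zeta,\dots,\zeta)$, where $\zeta=\min_{m,i}z_{m,i}$, satisfies the hypothesis of \emph{(i)}, with $R\le d/(\delta\zeta)$.
\item The first loop of Algorithm~\ref{algo:dirichlet} stops after at most $\lceil\log_2\log_2(dL/\delta)\rceil$ passes. There is an absolute constant $\ell_0$ such that, for every dimension and every data set,
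\[
(\forall p\in\N)(\forall i\in I)\quad\big(1-2^{-2^p}\big)\widehat\alpha_i\le\alpha_i^{(\ell_0+p)}\le\widehat\alpha_i.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first claim follows from Proposition~\ref{pr:check}. The point $\bs{\alpha}^{(\ell+1)}$ minimizes $\mathcal{Q}_{\bs{\alpha}^{(\ell)}}$ and lies above $\bs{\alpha}^{(\ell)}$. Proposition~\ref{pr:majorant} then gives
\[
f(\bs{\alpha}^{(\ell+1)})\le\mathcal{Q}_{\bs{\alpha}^{(\ell)}}(\bs{\alpha}^{(\ell+1)})\le f(\bs{\alpha}^{(\ell)}),
\]
which implies the other two claims.

(ii) Since $\psi'(t)\ge t^{-2}$ and $d\ge2$, we have $\psi(d\zeta)-\psi(\zeta)\ge1/(2\zeta)\ge\ln(1/\zeta)\ge L_i$ for every $i$. Thus $\nabla f(\bs{\alpha}^{(0)})\le\bs{0}$. The bound on $R$ follows from Proposition~\ref{pr:check}.

(iii) By Lemma~\ref{le:surrogate}, the inequalities $\sum_i\widetilde T_i(A^-)\ge A^-$ and $\sum_i\widetilde T_i(A^+)\le A^+$ hold initially. Each pass preserves them and halves $\log_2(A^+/A^-)$, which gives the number of passes. On exit,
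\[
\bs{\alpha}^{(0)}\le\bs{T}(A^-)\le\bs{T}(\bar\alpha^{(0)}),
\]
so $\nabla f(\bs{\alpha}^{(0)})\le\bs{0}$. Let $\bs{w}=\bs{T}(2A^+)$. Lemma~\ref{le:surrogate} gives $\bar w\le2A^+$, hence $\bs{w}\ge\bs{T}(\bar w)$ and $\nabla f(\bs{w})\ge\bs{0}$. Lemma~\ref{le:upper} with $\bs{b}=\widehat{\bs{\alpha}}$ then shows that $\widehat{\bs{\alpha}}\le\bs{w}$. Using \eqref{eq:subhom} and Lemma~\ref{le:surrogate} again,
\[
\widehat{\bs{\alpha}}\le\bs{T}(4A^-)\le2\bs{T}(2A^-)\le4\bs{\alpha}^{(0)}.
\]
Thus $R\le4$, and Theorem~\ref{th:main} gives the result with $\ell_0=\lceil2+3(K+1)\ln4\rceil$.
\end{proof}

In particular, the initialization needs at most seven passes whenever $dL/\delta\le2^{128}$.

\subsection{Comparison with separable majorants}

The algorithms of \cite[Section~4]{martin} map $\bs{\beta}$ to the vector whose $i$-th component is the positive solution $t$ of
\begin{equation}\label{eq:vbmm}
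\psi(\beta_i+1)+c_i(t-\beta_i)-\frac1t=\psi(\bar\beta)-L_i.
\end{equation}
For VBMM, $c_i=2\beta_i^{-2}\int_0^{\beta_i}u\,\psi'(u+1)\,du$. For its fixed-metric version BMM, $c_i=\psi'(1)$. In both cases, $c_i\ge\psi'(\beta_i+1)$.

We compare the methods from the common starting point $\widehat{\bs{\alpha}}/4$. By \eqref{eq:ray} and Theorem~\ref{th:dirichlet}, Newton's method reaches relative error $1/2$ from this point in a bounded number of iterations.

\begin{proposition}\label{pr:lower}
Let $\bs{\alpha}^{(0)}=\widehat{\bs{\alpha}}/4$.
\begin{enumerate}
\item For every data set, Minka's algorithm, BMM, and VBMM each need at least $\frac{1}{4d}\sum_i\widehat\alpha_i$ iterations to reach relative error $1/2$.
\item For every $a>0$, there is a data set with $d=M=2$ and $\widehat{\bs{\alpha}}=(a,a)$ that has the following property. If each $\bs{\alpha}^{(\ell+1)}$ minimizes over $\D$ a separable function that majorizes $f$ and equals $f$ at $\bs{\alpha}^{(\ell)}$, then at least $\sqrt a/10$ iterations are needed to reach relative error $1/2$.
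\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $(\bs{m}^{(\ell)})_{\ell\in\N}$ be Minka's sequence. It is non-decreasing by \eqref{eq:ray} and the monotonicity of $\bs{T}$, and $\bar m^{(\ell+1)}\le\bar m^{(\ell)}+d$ by Lemma~\ref{le:surrogate}. For $t\ge\beta_i$, the concavity of $\psi$ shows that the left-hand side of \eqref{eq:vbmm} is at least $\psi(t+1)-1/t=\psi(t)$. The solution of \eqref{eq:vbmm} is thus at most $\max\{\beta_i,T_i(\bar\beta)\}$. By induction, the iterates of BMM and VBMM stay below those of Minka's algorithm. For all three methods,
\[
\bar\alpha^{(\ell)}\le\frac14\sum_i\widehat\alpha_i+\ell d,
\]
whereas relative error $1/2$ requires $\bar\alpha^{(\ell)}\ge\frac12\sum_i\widehat\alpha_i$.

(ii) Take the samples $(p,1-p)$ and $(1-p,p)$, where $\sqrt{p(1-p)}=e^{\psi(a)-\psi(2a)}<1/2$. Then $\widehat{\bs{\alpha}}=(a,a)$. By \eqref{eq:trigamma}, the second derivative of $t\mapsto f(t,t)$ is $2\psi'(t)-4\psi'(2t)\le2/t^2$. Hence
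\[
f(\bs{\alpha}^{(0)})-f(\widehat{\bs{\alpha}})\le\int_{a/4}^{a}\frac{2(t-a/4)}{t^2}\,dt=2\ln4-\frac32\le2.
\]
Write $\bs{\alpha}=(c+w,c-w)\in\D$. Since $\psi'$ is convex and $\psi'(c)\ge1/c$,
\[
f(\bs{\alpha})-f(\widehat{\bs{\alpha}})\ge f(\bs{\alpha})-f(c,c)\ge\frac{w^2}{c}\ge\frac12\big(\sqrt{\alpha_1}-\sqrt{\alpha_2}\big)^2.
\]
Thus $|\sqrt{\alpha_1}-\sqrt{\alpha_2}|\le2$ whenever $f(\bs{\alpha})\le f(\bs{\alpha}^{(0)})$. Because the majorant is separable, updating only one of the two coordinates does not increase it. The values of $f$ at $(\alpha_1^{(\ell+1)},\alpha_2^{(\ell)})$ and $(\alpha_1^{(\ell)},\alpha_2^{(\ell+1)})$ are therefore at most $f(\bs{\alpha}^{(\ell)})\le f(\bs{\alpha}^{(0)})$. It follows that $\max_i(\alpha_i^{(\ell)})^{1/2}$ increases by at most $2$ per iteration. It has to grow from $\sqrt{a/4}$ to at least $\sqrt{a/2}$, which takes at least $\sqrt a/10$ iterations.
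\end{proof}

\begin{remark}
Proposition~\ref{pr:lower} does not conflict with the unconstrained experiments in \cite{martin}. There, the components of the true parameter average at most $0.1$, and all methods are started from $(10,\dots,10)$. Our lower bounds become large when the samples are concentrated, since $\widehat{\bs{\alpha}}$ is then large.
\end{remark}

\section{Conclusion}

For the class of problems \eqref{eq:problem}, we have proved that the undamped Newton method converges monotonically, at a rate that depends only on one constant attached to the univariate terms. For the Dirichlet likelihood, this gives an MM algorithm with closed-form steps whose iteration count is independent of the data and of the dimension, and it justifies Ronning's initialization. It also shows where the gain from a variable metric comes from: the metric must retain the coupling between the coordinates, which separable majorants discard.

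Our analysis assumes exact arithmetic and does not cover an additional nonsmooth term, such as the box constraints considered in \cite{martin}. Extending it to that setting, and finding the best constant $K$ in \eqref{eq:recursion}, are left for future work.

\end{document}
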